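# A Short Proof of the Connection between Proximal-Point and Augmented Lagrangian Methods for Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For convex problems with a cone constraint in a Hilbert space, Kanzow and Steck showed that an exact step of the modified augmented Lagrangian method is a proximal step for the dual problem. We derive this theorem from one completed square and one chain of inequalities. The proof uses no subdifferential calculus, conjugate functions or minimax theorem, and it does not require the constraint mapping to be differentiable. We also obtain all assertions of their main convergence theorem for the generalized proximal-point method, with bounded centers and parameters tending to infinity, from a single estimate.

## 1 Introduction

Suppose that $H$ is a real Hilbert space and that $f:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and weakly lower semicontinuous. We write $f_{\min}\ge-\infty$ for the optimal value and $S$ for the possibly empty solution set of

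$$\min_{x\in H}\ f(x). \tag{1}$$

The generalized proximal-point method of Kanzow and Steck [8] takes proximal steps for (1) from an arbitrary bounded sequence of centers. Their paper has two principal results. The first, [8, Thm. 2.3], establishes convergence of the method. The second, [8, Thm. 4.1], is the one singled out in their abstract and conclusion. It says that the modified augmented Lagrangian method (cf. [4]) for a convex problem is this method applied to the dual. We prove both at full strength. The substantial simplification concerns the second result, since the original proof of the first is already elementary.

The connection between the two methods goes back to Rockafellar [10, 11]; see [5] for a recent extension to finite-dimensional composite problems. The proofs known to us follow one of three routes. The first differentiates the augmented Lagrangian and works with the optimality condition of the subproblem [7, 8]. For cone constraints, this takes the differentiability of the squared distance function, a chain rule and a subdifferential sum rule. The second interchanges an infimum and a supremum by a minimax theorem, as in [1, Prop. 1.3]. The third uses the conjugacy between the perturbation function and the dual function, as in [3].

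Our proof needs none of these tools. It compares the subproblem solution with a nearby point, and evaluates the Lagrangian at both points with the multiplier update *of the nearby point*. The quadratic terms then cancel exactly, so there is nothing to differentiate.

Both ingredients are classical. The representation of the augmented Lagrangian as a maximum belongs to Rockafellar's theory, see also [5, Eq. (2.9)], and the same square is completed in [8]. Moving along a segment and passing to the limit in the maximizers is a device from existence proofs for saddle points, cf. [6, Ch. VI], and is akin to Minty's argument for monotone operators [9]. Our contribution is the observation that these two ingredients suffice. No compactness is needed either, because the maximizer is an explicit projection.

Section 2 contains the convergence theorem, and Section 3, whose proofs are independent of it, the connection between the two methods. Two examples follow in Section 4 and some closing comments in Section 5.

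**Notation:** For a nonempty closed convex cone $K$ in a real Hilbert space, $K^\circ=\{\lambda:\langle\lambda,y\rangle\le0\ \text{for all } y\in K\}$ is the polar cone, and $Pz$ is the unique point of $K^\circ$ nearest to $z$. The projection $P$ is nonexpansive and positively homogeneous, see [2].

## 2 The Generalized Proximal-Point Method

Given a bounded sequence $(u^k)\subseteq H$ and numbers $\gamma_k>0$, the method computes

$$x^{k+1}=\operatorname{prox}_{\gamma_k f}(u^k):=\operatorname*{argmin}_{x\in H}\Big\{f(x)+\frac1{2\gamma_k}\|x-u^k\|^2\Big\}. \tag{2}$$

As in [8], we consider the case of infinitely many iterations.

**Theorem 2.1** ([8, Thm. 2.3]). *Suppose that $(u^k)$ is bounded, $\gamma_k\to\infty$, and $(x^k)$ satisfies (2). Then $f(x^k)\to f_{\min}$, and all weak limit points of $(x^k)$ belong to $S$. If $x^*\in S$, then $(x^k)$ is bounded and, with $R=\sup_k\|u^k-x^*\|$,*

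$$0\le f(x^{k+1})-f_{\min}\le\frac{R\,\|x^{k+1}-x^*\|}{\gamma_k}\le\frac{2R^2}{\gamma_k}.$$

*Proof.* Fix $x$ with $f(x)<\infty$, and put $r_k=\|u^k-x\|$ and $d_k=\|x^{k+1}-x\|$. Since $\|x^{k+1}-u^k\|\ge|r_k-d_k|$, comparing $x^{k+1}$ with $x$ in (2) gives

$$2\gamma_k\big(f(x^{k+1})-f(x)\big)\le r_k^2-(r_k-d_k)^2=d_k(2r_k-d_k). \tag{3}$$

The middle term is bounded above, so $\limsup_k f(x^k)\le f(x)$. As $x$ was arbitrary, $f(x^k)\to f_{\min}$, and weak lower semicontinuity places all weak limit points in $S$. For $x=x^*$, the left-hand side of (3) is nonnegative, which forces $d_k\le2R$, and the right-hand side is at most $2Rd_k$. □

The comparison with $x$ is also the starting point in [8]. The only saving here is that (3) delivers convergence, boundedness and both rates at once.

## 3 The Augmented Lagrangian Method

This section concerns the constrained problem

$$\min\ F(x)\quad\text{s.t.}\quad g(x)\in K,\ x\in C, \tag{4}$$

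under the following assumptions:

- $X$ is a real Banach space, and $C\subseteq X$ is convex.
- $F:X\to\mathbb R\cup\{+\infty\}$ is convex, and $D=\{x\in C:F(x)<\infty\}$ is nonempty.
- $K$ is a nonempty closed convex cone in a real Hilbert space $Y$.
- $g:X\to Y$ is continuous and concave with respect to $K$, that is, $g((1-t)x+ty)-(1-t)g(x)-tg(y)\in K$ for all $x,y\in X$ and $t\in[0,1]$.

The Lagrangian and the dual function are

$$L(x,\lambda)=F(x)+\langle\lambda,g(x)\rangle,\qquad q(\lambda)=\inf_{x\in C}L(x,\lambda).$$

Pairing the concavity relation with $\lambda\in K^\circ$ shows that $L(\cdot,\lambda)$ is convex for every such $\lambda$. The dual problem is to minimize the function $\tilde q$ which equals $-q$ on $K^\circ$ and $+\infty$ elsewhere.

This setting contains that of [8], where $g$ is continuously differentiable and $C$ is closed. The condition $D\neq\emptyset$ is implicit there, since otherwise $q\equiv+\infty$ and the dual proximal step is undefined.

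Fix $u\in Y$ and $\gamma>0$. The augmented Lagrangian and the multiplier update are

$$L_\gamma(x,u)=F(x)+\frac\gamma2\Big\|P\Big(g(x)+\frac u\gamma\Big)\Big\|^2,\qquad \Lambda(x)=P\big(u+\gamma g(x)\big).$$

We compare $L_\gamma$ with the function

$$h(x,\lambda)=L(x,\lambda)+\frac{\|u\|^2-\|\lambda-u\|^2}{2\gamma}.$$

**Lemma 3.1.** *For $x\in D$ and $\lambda\in K^\circ$, we have $h(x,\lambda)\le L_\gamma(x,u)$, with equality if and only if $\lambda=\Lambda(x)$.*

*Proof.* Put $z=u+\gamma g(x)$. The point $Pz$ is nearest to $z$ among its own nonnegative multiples, so $z-Pz\perp Pz$. Hence

$$\begin{aligned}
2\gamma\big(h(x,\lambda)-F(x)\big)&=2\langle\lambda,z\rangle-\|\lambda\|^2=\|z\|^2-\|z-\lambda\|^2,\\
2\gamma\big(L_\gamma(x,u)-F(x)\big)&=\|Pz\|^2=\|z\|^2-\|z-Pz\|^2.
\end{aligned} \tag{5}$$

The claim follows because $Pz=\Lambda(x)$ is the unique point of $K^\circ$ nearest to $z$. □

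**Theorem 3.2** ([8, Thm. 4.1]). *Under the assumptions above, let $\bar x$ minimize $L_\gamma(\cdot,u)$ over $C$, and let $\bar\lambda=\Lambda(\bar x)$. Then*

$$q(\bar\lambda)=L(\bar x,\bar\lambda)\qquad\text{and}\qquad\bar\lambda=\operatorname{prox}_{\gamma\tilde q}(u).$$

*Proof.* Since $D\ne\emptyset$, we have $\bar x\in D$. For $x\in D$ and $t\in(0,1)$, put $x_t=(1-t)\bar x+tx\in D$ and $\lambda_t=\Lambda(x_t)$. Lemma 3.1, the minimality of $\bar x$ and the convexity of $L(\cdot,\lambda_t)$ give

$$h(\bar x,\lambda_t)\le L_\gamma(\bar x,u)\le L_\gamma(x_t,u)=h(x_t,\lambda_t)\le(1-t)\,h(\bar x,\lambda_t)+t\,h(x,\lambda_t). \tag{6}$$

Thus $h(\bar x,\lambda_t)\le h(x,\lambda_t)$, that is, $L(\bar x,\lambda_t)\le L(x,\lambda_t)$. As $t\downarrow0$, the continuity of $g$ and $P$ yields $\lambda_t\to\bar\lambda$. Hence $L(\bar x,\bar\lambda)\le L(x,\bar\lambda)$ for all $x\in D$, which is the first assertion.

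For every $\lambda\in K^\circ$ other than $\bar\lambda$, Lemma 3.1 gives $h(\bar x,\lambda)<h(\bar x,\bar\lambda)$. Since $q(\lambda)\le L(\bar x,\lambda)$ and $q(\bar\lambda)=L(\bar x,\bar\lambda)$, it follows that

$$q(\lambda)-\frac{\|\lambda-u\|^2}{2\gamma}<q(\bar\lambda)-\frac{\|\bar\lambda-u\|^2}{2\gamma}.$$

This is the second assertion. □

The chain (6) replaces the entire calculus part of the proof in [8], namely the derivative of $\|P(\cdot)\|^2$, the chain rule for its composition with $g$, and the sum rule with $\partial F$. The convexity of $L_\gamma(\cdot,u)$ is never used, and the set $C$ needs no separate treatment. The existence and uniqueness of the dual proximal point also come out of the last inequality and need not be known beforehand.

The following extension is not needed for the theorem of [8].

**Remark 3.3.** Theorem 3.2 remains true if $X$ is any real vector space and the continuity of $g$ is dropped. In the proof, take instead

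$$\lambda_t=Pz_t,\qquad z_t=u+\gamma\big((1-t)g(\bar x)+tg(x)\big).$$

Then $\lambda_t\to\bar\lambda$ by the continuity of $P$ alone. By (5), the function $h_t=(1-t)h(\bar x,\cdot)+t\,h(x,\cdot)$ equals $-\|z_t-\cdot\|^2/(2\gamma)$ up to a constant, so $\lambda_t$ maximizes it on $K^\circ$. Therefore

$$L_\gamma(x_t,u)=h(x_t,\Lambda(x_t))\le h_t(\Lambda(x_t))\le h_t(\lambda_t).$$

This replaces the last two steps of (6), and the rest of the proof is unchanged.

Finally, consider the modified augmented Lagrangian method

$$x^{k+1}\in\operatorname*{argmin}_{x\in C}L_{\gamma_k}(x,u^k),\qquad\lambda^{k+1}=P\big(u^k+\gamma_kg(x^{k+1})\big),$$

where $(u^k)\subseteq Y$ is bounded and all subproblems are assumed to have solutions. Theorem 3.2 says that $\lambda^{k+1}=\operatorname{prox}_{\gamma_k\tilde q}(u^k)$. On the closed convex set $K^\circ$, the function $\tilde q$ is the supremum of the continuous affine functions $-L(x,\cdot)$, $x\in D$, and it is finite at $\lambda^{k+1}$. It is therefore proper, convex and weakly lower semicontinuous. If $\gamma_k\to\infty$, then Theorem 2.1 applies to the multipliers $(\lambda^k)$ with $H=Y$ and $f=\tilde q$.

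## 4 Examples and Counterexamples

In the first example, $g$ has no derivative at the subproblem solution. It is covered by Theorem 3.2 but not by the assumptions of [8].

**Example 4.1.** Take $X=Y=C=\mathbb R$, $K=(-\infty,0]$, $F(x)=x$, $g(x)=|x|-1$, $u=3$ and $\gamma=1$. Then $L_\gamma(x,u)=x+\frac12(|x|+2)^2$, so $\bar x=0$ and $\bar\lambda=2$. On $K^\circ=[0,\infty)$, we have $q(\lambda)=-\lambda$ for $\lambda\ge1$ and $q(\lambda)=-\infty$ otherwise. As predicted, $q(2)=L(0,2)$, and $\lambda=2$ minimizes $\lambda+\frac12(\lambda-3)^2$ over $[1,\infty)$. ◊

The convexity of the Lagrangian enters only in the last step of (6). It cannot be replaced by convexity, or even strong convexity, of the subproblem.

**Example 4.2.** Take $X=Y=\mathbb R$, $C=[-1,1]$, $K=\{0\}$, $F(x)=-x^2$, $g(x)=x$, $u=1$ and $\gamma=4$. Then $L_\gamma(x,u)=x^2+x+\frac18$, so $\bar x=-\frac12$ and $\bar\lambda=-1$. However, $q(\lambda)=-1-|\lambda|$. Hence $q(\bar\lambda)=-2<\frac14=L(\bar x,\bar\lambda)$ and $\operatorname{prox}_{\gamma\tilde q}(u)=0\ne\bar\lambda$, so both conclusions fail. ◊

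## 5 Final Remarks

For convex problems with a cone constraint in a Hilbert space, the identification of the multiplier update with a dual proximal step needs only the convexity of the Lagrangian and elementary properties of the projection. Like [8], we have treated exactly solved subproblems. For estimates under inexact minimization, we refer to [1, 5, 11].
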